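\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Alg}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}
\title{Power Constrained File Downloading with Many Users: An Approximation Scheme, and Optimal Priorities for Ordered Users}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies $N$ users who alternate between idle periods and file downloads, sharing $M$ servers and an average power budget. File sizes and idle times are memoryless, with known parameters. Wei and Neely solved the throughput maximization problem for one user, and for one special multi-user case without a power constraint. First, an approximation scheme is developed for the full problem, with heterogeneous users, arbitrary finite sets of transmission options, and any number of average power constraints. It meets the constraints on every sample path and earns a $1-\eps$ fraction of the optimal throughput with probability 1. Its time per slot is a fixed polynomial in the input length, multiplied by a factor that is doubly exponential in a power of $1/\eps$. Next, the special case is enlarged to single-option users whose parameters obey explicit ordering and rate inequalities, under one power constraint. For these users a priority rule is exactly optimal, and Lyapunov indexing with parameter $V$ is within $O(1/V)$ of optimal.
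\end{abstract}

\section{Introduction}

An access point sends files to $N$ wireless users in slotted time. On slot $t$, user $n$ is either \emph{active} ($F_n(t)=1$), meaning that it is waiting for a file, or \emph{idle} ($F_n(t)=0$). An idle user turns active with probability $\lambda_n$ per slot. The access point serves at most $M$ active users per slot and picks a transmission option for each. The option fixes the power spent and the probability that the file is finished. The aim is the largest weighted throughput $\mu^*$ that fits an average power budget.

This model is due to Wei and Neely \cite{wn}. It is a constrained restless bandit \cite{whittle} with $2^N$ states. For $N=1$ they obtain throughput $\mu^*-O(1/V)$ with a virtual power queue of size $O(V)$ \cite[Theorem 1]{wn}. For $N>1$ they propose a \emph{Lyapunov indexing} heuristic. They prove it optimal when there is no power constraint and every user has one option, with unit reward and completion probability exactly $1-\lambda_n$ \cite[Theorem 3]{wn}. Some restriction is unavoidable: Appendix A gives systems where the heuristic earns only an $O(1/N)$ fraction of $\mu^*$.

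The current paper extends both results:
\begin{itemize}
\item For all $N$, $M$ and all user parameters, a new algorithm earns $(1-\eps)\mu^*$ and meets the power budget on every sample path (Theorem \ref{thm:main}). Further average constraints, such as a power limit for each user, are allowed.

\item Its time per slot is $f(\eps)$ times a fixed polynomial in the binary length of the input. No bound on the spread of the rates is assumed. The factor $f(\eps)$ is very large, so this settles the approximability of the problem but does not give a practical scheduler.

\item Suppose there is one power constraint, each user has one option with completion probability \emph{at most} $1-\lambda_n$, and the users can be ordered as in \eqref{eq:order}. Then a truncated priority rule is exactly optimal, and Lyapunov indexing itself earns $\mu^*-O(1/V)$ (Theorem \ref{thm:ordered}). This contains the special case of \cite{wn}.
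\end{itemize}

With one option per user and no power constraint, the model is a slotted machine repair problem. Prior work on such problems gives constant factors. Munagala and Shi \cite{ms} show that a greedy rule is a $1.51$-approximation for preemptive machine replenishment, and \cite{gms} gives a $2$-approximation for a non-preemptive version. For general weakly coupled systems with budgets proportional to $N$, the gap per arm is $O(1/\sqrt N)$ for heterogeneous arms under a mixing assumption \cite{zhw}, and $O(1/N)$ for identical arms under further conditions \cite{hzxcw}. These last two bounds compare with Whittle's relaxation, which can exceed $\mu^*$ by a constant factor when $M$ is small (Appendix A). Approximation schemes are known for different models, including recharging bandits \cite{ki} and matching with a constant number of queues \cite{aas}. As in those works, a few important components are tracked exactly here.

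The difficulty lies in the remaining users, who may operate on arbitrarily many time scales. The main new step (Lemma \ref{lem:sub}) shows that a group of slow small users can stand in for a group of faster ones of about the same total size, whatever policy drives the faster group. The linear grouping device from bin packing \cite{vl} then reduces the system to a number of users that depends only on $\eps$. Three other tools are borrowed. Real users are coupled to a simulated system, as in \cite{hxcw}. Selection probabilities are divided by availability probabilities, as in \cite{dssx}. Power is handled by the drift-plus-penalty method \cite{neely,wn}.

Exact priority rules are known in continuous time, without power constraints, for one server \cite{cv,kv} and for several servers whose rates do not depend on the machine \cite{frostig}. Theorem \ref{thm:ordered} is a result of that kind for slotted time, several servers, user-dependent service rates and a power constraint. Its proof uses the standard method of propagating inequalities through value iteration \cite{koole}.

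\section{Multi-user scenario}

\subsection{The problem}\label{sec:model}

User $n$ has an idle parameter $\lambda_n\in(0,1]$ and a finite set $\mathcal A_n$ of options. Put $A=\max_n|\mathcal A_n|$. An active user that is not served stays active. If it is served with option $a$, it completes its file with probability $\phi_n(a)$, and it is then idle on the next slot. Given the past and the current decisions, users move independently.

Such a service earns $r_n(a)=c_n\overline B_n\phi_n(a)$, where $c_n>0$ is a weight and $\overline B_n$ is the mean file size. It incurs costs $p_{jn}(a)\in[0,p^{max}]$ for $j=1,\ldots,J$. Let $r(t)$ and $p_j(t)$ be the totals on slot $t$, and let $\beta_j>0$ be the budgets. Define $\mu^*$ as the optimal value of:
\begin{align*}
\mbox{Max:}~&\liminf_{T\to\infty}\frac1T\sum_{t<T}\E[r(t)]\\
\mbox{S.t.:}~&\limsup_{T\to\infty}\frac1T\sum_{t<T}\E[p_j(t)]\le\beta_j\quad\forall j
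\end{align*}
over causal randomized policies that serve at most $M$ active users per slot. The problem of \cite{wn} has $J=1$. By Fatou's lemma, stating the objective and constraints with probability 1 cannot raise the optimum.

The data are rational numbers written in binary, and a draw from a given rational distribution counts as one step. Throughout, $1/\eps$ is an integer that is at least $20$.

\subsection{Priced systems}

A \emph{priced system} $I$ has the same dynamics and no cost constraints. Each option is a pair $(\phi,w)$ with completion probability $\phi>0$ and reward $w>0$. Users without options are dropped.

A \emph{regime} is a distribution on state-decision pairs under which the next state has the same law as the current one. It can be run as a stationary process. Let $g(I)$ be the largest expected reward per slot of a regime, which is the value of a linear program \cite{puterman}. Under any policy and initial state, limit points of the expected state-decision frequencies are regimes. Hence no policy has a long-run expected average above $g(I)$.

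The \emph{load} of an option of user $n$ is
\[ \sigma=\frac{\lambda_n}{\lambda_n+\phi}. \]
This is the fraction of time the user is active if it is always served with that option. Let $x_n(a)$ be the probability that a regime serves user $n$ with option $a$. The user is idle with probability $\sum_a x_n(a)\phi_n(a)/\lambda_n$, and it is served only when active. Thus:
\begin{equation}\label{eq:load}
\sum_a x_n(a)/\sigma_n(a)\le1 .
\end{equation}

A \emph{plan} is a policy that starts with all users active. It \emph{guarantees} $y$ if its expected reward is at least $y$ on every slot. In that case $y\le g(I)$.

\subsection{Shadowing a simulation}

The policies below simulate \emph{copies} of users. A service decision in a simulation is called a \emph{request}.

\begin{lemma}\label{lem:shadow}
Pair some copies with distinct real users that have the same idle parameters and start active. When a copy gets a request with completion probability $\phi$, let the controller either leave the real user unserved or serve it with completion probability $\phi'\le\phi$. At other times the real user is unserved. Then the simulation can be driven so that it has its prescribed law, whatever the controller chooses, and each real user is active whenever its copy is.
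\end{lemma}
\begin{IEEEproof}
If the real user is idle then so is the copy, and the two are activated together. If only the copy is idle, a private coin decides its activation. A requested copy completes if the real user does. Otherwise it completes with probability $(\phi-\phi')/(1-\phi')$, where $\phi'=0$ for an unserved user. In each case the copy has the correct conditional transition law, independently across users, and the invariant is kept.
\end{IEEEproof}

We then say that the real users \emph{shadow} their copies. One consequence is that deleting options lowers $g$ by at most what they earn in an optimal regime.

For another, note that using $(\phi,w)$ only with probability $\theta$ amounts to the option $(\theta\phi,\theta w)$. Say that $I$ \emph{covers} $I'$ if, for each option $(\phi',w')$ in $I'$, the same user has in $I$ an option with $\theta\phi\le\phi'$ and $\theta w\ge w'$ for some $\theta\in(0,1]$. Then $g(I)\ge g(I')$, and shadowing turns any plan for $I'$ into a plan for $I$ with the same guarantee.

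\subsection{The case of many servers}

\begin{lemma}\label{lem:many}
If $M\ge4/\eps^2$, a plan that guarantees $(1-\eps)g(I)$ can be computed, and run on each slot, in polynomial time.
\end{lemma}
\begin{IEEEproof}
Maximize $\sum_{n,a}w_n(a)x_n(a)$ over $x\ge0$, subject to \eqref{eq:load} and $\sum_{n,a}x_n(a)\le M$. This is Whittle's relaxation, and its value is at least $g(I)$. Simulate independent copies. Copy $n$ starts active with probability $q_n=1-\sum_ax_n(a)\phi_n(a)/\lambda_n$, and when active it requests $a$ with probability $x_n(a)/q_n$. These copies are stationary.

Shadow them, honoring a uniformly random set of $M$ requests when there are more than $M$. Given a request by $n$, the number $Y$ of other requests has mean and variance at most $M$. So the request is refused with probability at most
\[ \E[(1+Y-M)^+]/M\le(1+\sqrt M)/M\le\eps. \]
\end{IEEEproof}

\section{Compression to a bounded number of users}

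This section treats a nonempty priced system $I$ with $M<4/\eps^2$. It builds systems $I_1,\ldots,I_4$, the last of which is small enough to solve exactly.

\subsection{Bounding the total load}

The load of a set of user-option pairs is the sum, over users, of the largest $\sigma$ among that user's pairs. Put $K=(4M/\eps+1)/\eps$. List all pairs by nonincreasing reward. Keep the shortest prefix with load at least $K$, or the whole list if there is no such prefix. The resulting system $I_1$ has load at most $K+1$. Define, over the options of $I_1$:
\[ \gamma_n=\max_a w_n(a)\sigma_n(a),\qquad \Gamma=\sum_n\gamma_n . \]
The number $\gamma_n$ has the form of the Lyapunov index in \cite{wn}. Here it measures the size of a user.

\begin{lemma}\label{lem:prune}
$g(I_1)\ge(1-2\eps)g(I)$ and $\frac{\Gamma}{K+2}\le g(I_1)\le\Gamma$.
\end{lemma}
\begin{IEEEproof}
For the first claim, suppose some pair was deleted. Each user has load at most 1, so one can form $1/\eps$ disjoint classes of users, each with retained load at least $4M/\eps$. Some class $\cS$ earns at most $\eps g(I)$ in an optimal regime of $I$. Simulate that regime and ignore its requests to $\cS$. Users outside $\cS$ shadow it and honor all requests for retained options.

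The real users in $\cS$ shadow separate independent stationary copies, each of which always requests its retained option of largest load. The number of active separate copies has mean $y\ge4M/\eps$ and variance at most $y$. By Chebyshev's inequality it is below $M$ with probability at most $4/y\le\eps$, independently of the main simulation. When it is at least $M$, replace each request for a deleted option by a request of a distinct separate copy. The replacement pays at least as much, by the order of the list. This plan guarantees $(1-\eps)^2g(I)$.

The bound $g(I_1)\le\Gamma$ follows from \eqref{eq:load}. For the lower bound, simulate independent stationary copies that always request an option attaining $\gamma_n$, and honor one uniformly chosen request. Each request has at most $K+1$ competitors on average. By Jensen's inequality it is honored with probability at least $1/(K+2)$.
\end{IEEEproof}

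Rescale all rewards, including those of $I$, so that $\Gamma=1$. Define:
\[ \eta=\frac{\eps}{K+2},\qquad W=\frac{10}{\eta^2},\qquad w_0=\frac{\eta}{M}. \]
Then $\eta\le\eps g(I)$, and $1/\eta$, $W$, $1/w_0$ are at most polynomial in $1/\eps$.

\subsection{Capping and rounding the options}

Form $I_2$ by replacing each option $(\phi,w)$ of $I_1$ that has $w>W$ with $(\phi W/w,W)$. Every option still satisfies $w\sigma\le\gamma_n$.

\begin{lemma}\label{lem:cap}
$g(I_2)\ge g(I_1)-2\eta$.
\end{lemma}
\begin{IEEEproof}
The proof is in Appendix B.
\end{IEEEproof}

Let $d\in(0,1]$ be a parameter, fixed in Section \ref{sec:group}. Call user $n$ \emph{small} if $\gamma_n\le w_0d/2$, and \emph{large} otherwise. Form $I_3$ from $I_2$ as follows:
\begin{enumerate}
\item Delete the options with $w<w_0$ or $w\sigma<\eta\gamma_n$.
\item Round each reward down to the form $w_0(1+\eps)^\ell$ with $\ell$ an integer. Among a user's options of equal reward, keep one with the least $\phi$.
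\item For each small user, let its \emph{speed} $\kappa_n$ be its largest $\phi$. Raise each of its completion probabilities to the nearest value $\kappa_n\psi$ with $\psi$ an integer power of $1/(1+\eps)$. Thus $\psi\le1$.
\end{enumerate}
The \emph{type} of a small user is its set of pairs $(\psi,w)$. Its \emph{mass} is $m_n=\lambda_n/\kappa_n\ge\lambda_n$. The mass $m(\cdot)$ of a set is the sum of the masses of its users.

\begin{lemma}\label{lem:round}
The system $I$ covers $I_3$, and $g(I_3)\ge(1-8\eps)g(I)$. A small user has $m_n\le2\gamma_n/w_0\le d$, and it earns at most $2Wm_n/\eta$ in any regime of $I_3$. There is a number $P=O(\eps^{-3})$, independent of $d$, such that each user has at most $P$ options and the number of types is at most $\Theta=\min\{2^P,(P+1)^A\}$.
\end{lemma}
\begin{IEEEproof}
Each operation so far yields a system covered by the previous one. By \eqref{eq:load}, step 1 loses at most $Mw_0+\eta\Gamma=2\eta$. If the rewards of $I_3$ are multiplied by $(1+\eps)^2$, the result covers the system left by step 1. Hence
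\[ g(I_3)\ge\frac{g(I_1)-4\eta}{(1+\eps)^2}\ge(1-8\eps)g(I). \]

After step 2, all options satisfy $w_0\le w\le W$ and $\eta\gamma_n/2\le w\sigma\le\gamma_n$. For a small user this gives $\sigma\le1/2$. Since $\lambda_n/\phi=\sigma/(1-\sigma)$,
\[ \frac{\eta\gamma_n}{2W}\le\frac{\lambda_n}{\phi}\le\frac{2\gamma_n}{w_0}. \]
Take $\phi=\kappa_n$ to get the bound on $m_n$ and the bound $\gamma_n\le2Wm_n/\eta$. By \eqref{eq:load} the user earns at most $\gamma_n$. The display also gives $\psi\ge\eta w_0/(4W)$. So $\psi$ and $w$ each take $O(\eps^{-1}\log(1/\eps))$ values. Let $P$ count the possible pairs.
\end{IEEEproof}

\subsection{Slow users can replace fast users}

\begin{lemma}\label{lem:sub}
Let $0<b\le1$ and $d\le\eps b/(4M)$. Let $\cG$ and $\cH$ be sets of users of one type, each user having speed at most 1 and mass at most $d$. Assume that
\[ m(\cG)\le b,\qquad(1-\eps)b\le m(\cH)\le b, \]
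and that $\lambda_h\le\lambda_n$ for all $h\in\cH$ and $n\in\cG$. Suppose $\cG$ is part of a simulation, with any initial state and any policy making at most $M$ requests per slot, that takes no input from $\cH$. Suppose $\cH$ starts active. Then there is an online rule that answers each request to $\cG$ by serving at most one user of $\cH$, such that on every slot
\[ \E[\mbox{reward of }\cH]\ge(1-3\eps)\E[\mbox{reward of }\cG]-\zeta, \]
where $\zeta=(6MW/\eps)\sqrt{Md/b}$.
\end{lemma}
\begin{IEEEproof}
The proof first bounds the demand made on $\cG$, then defines the rule, and finally shows that enough of $\cH$ stays active.

\emph{Demand.} Let $D(t)\le M$ be the sum of the values $\psi$ over the requests to $\cG$ on slot $t$. For $0<\lambda\le\min_{n\in\cG}\lambda_n$, define $Z_\lambda(0)=0$ and
\[ Z_\lambda(t+1)=(1-\lambda)Z_\lambda(t)+\lambda D(t). \]
We claim that for all $t$:
\begin{equation}\label{eq:demand}
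Pr[Z_\lambda(t)>(1+\eps)b]\le\sqrt{3d/b}\,/\eps .
\end{equation}
With sums over $n\in\cG$, put
\[ U(t)=Z_\lambda(t)+\lambda\sum_nF_n(t)/\kappa_n-m(\cG). \]
Let $\xi_n(t)$ be $F_n(t+1)$ minus its conditional mean given the past and the decisions of slot $t$. The conditional mean change of $\sum_nF_n/\kappa_n$ is $\sum_nm_n(1-F_n(t))-D(t)$, so $D(t)$ cancels from the change of $U$. Since $m_n\ge\lambda/\kappa_n$, we get $U(0)\le0$ and
\[ U(t+1)\le(1-\lambda)U(t)+\lambda\sum_n\xi_n(t)/\kappa_n . \]
Therefore
\begin{equation}\label{eq:mart}
Z_\lambda(t)-b\le U(t)\le\lambda\sum_{s<t}(1-\lambda)^{t-1-s}\sum_n\frac{\xi_n(s)}{\kappa_n}.
\end{equation}

The variables $\xi_n(s)$ are orthogonal over both $n$ and $s$. Also, $\E[\xi_n(s)^2]$ is at most the probability that $F_n$ changes on slot $s$, which is at most $2\lambda_n+\E[F_n(s)-F_n(s+1)]$. Summation by parts gives
\[ \sum_{s<t}(1-\lambda)^{t-1-s}\E[\xi_n(s)^2]\le\frac{2\lambda_n}{\lambda}+1\le\frac{3\lambda_n}{\lambda}. \]
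So the right side of \eqref{eq:mart} has second moment at most $3\sum_n\lambda\lambda_n/\kappa_n^2\le3\sum_nm_n^2\le3db$. Markov's inequality proves \eqref{eq:demand}.

\emph{The rule.} Put $\hat b=(1+2\eps)b$ and $\pi_h=m_h/\hat b$. Then $\pi_h\le d/b$ and $1-3\eps\le\sum_h\pi_h\le1$. Set $q_h(0)=1$, and let $q_h(t+1)$ be
\[ q_h(t)+\lambda_h(1-q_h(t))-\lambda_hD(t)/\hat b \]
rounded down to a multiple of $\eps\lambda_h/4$. The rounding only keeps these numbers short. By induction, $q_h(t)\ge1-Z_{\lambda_h}(t)/\hat b-\eps/4$.

Call $h$ \emph{eligible} on slot $t$ if $q_h(t)\ge\eps/2$. This holds whenever $Z_{\lambda_h}(t)\le(1+\eps)b$. With sums over eligible $h$, define
\[ \Pi(t)=\sum_h\pi_h,\qquad S(t)=\sum_h\frac{\pi_hF_h(t)}{q_h(t)}. \]
By \eqref{eq:demand}:
\begin{equation}\label{eq:elig}
\E\Big[\sum_{h\in\cH}\pi_h-\Pi(t)\Big]\le\sqrt{3d/b}\,/\eps .
\end{equation}
Each request independently picks eligible user $h$ with probability
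\[ \frac{\pi_hF_h(t)}{q_h(t)\max\{1,S(t)\}}, \]
and picks nobody with the remaining probability. A picked user answers the first request that picked it, using its own option with the same pair $(\psi,w)$.

\emph{Supply.} Condition on the entire simulation. Then $D$, $q_h$ and eligibility are deterministic, and the users of $\cH$ keep their transition laws. Put $y_h(t)=\lambda_hD(t)/(\hat bq_h(t))$ if $h$ is eligible, and $y_h(t)=0$ otherwise. Since $\kappa_h\pi_h=\lambda_h/\hat b$, user $h$ completes on slot $t$ with probability at most $y_h(t)F_h(t)$, given the past. Moreover,
\[ \nu_h(t):=\lambda_h+y_h(t)\le d+2dM/(\eps b)\le1 . \]
Let $\xi_h(t)$ be $F_h(t+1)$ minus its conditional mean before the picks of slot $t$. The recursion for $q_h$ gives $q_h(t+1)\le\lambda_h+(1-\nu_h(t))q_h(t)$. Hence $e_h=F_h-q_h$ satisfies $e_h(0)=0$ and
\[ e_h(t+1)\ge(1-\nu_h(t))e_h(t)+\xi_h(t). \]
Fix $t$ and put $a_h(s)=\prod_{s<u<t}(1-\nu_h(u))$. Iterating yields $S(t)\ge\Pi(t)+X$, where
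\[ X=\sum_{s<t}~\sum_{h\text{ eligible at }t}\frac{\pi_h}{q_h(t)}a_h(s)\xi_h(s). \]

Activations are conditionally independent of each other and of completions, and at most $M$ users complete on a slot. By the Cauchy--Schwarz inequality, for any constants $z_h$ the conditional variance of $\sum_hz_h\xi_h(s)$ is at most $M\sum_hz_h^2\nu_h(s)$. By telescoping, $\sum_sa_h(s)^2\nu_h(s)\le\sum_sa_h(s)\nu_h(s)\le1$. Thus
\[ \E[X^2]\le M\sum_h(2\pi_h/\eps)^2\le\frac{4Md}{\eps^2b}. \]

A request picks somebody with probability $\min\{1,S(t)\}\ge\Pi(t)-|X|$. It collides with an earlier request with probability at most $2Md/(\eps b)$. So, given the simulation, each request on slot $t$ is answered with probability at least
\[ \Pi(t)-\frac2\eps\sqrt{Md/b}-\frac{2Md}{\eps b}\ge\Pi(t)-\frac4\eps\sqrt{Md/b}. \]
The requests of one slot are worth at most $MW$ in total. Averaging over the simulation and using \eqref{eq:elig} proves the lemma.
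\end{IEEEproof}

\subsection{Grouping the small users}\label{sec:group}

Now fix the remaining parameters:
\[ b=\frac{\eta^2}{2W\Theta},\quad L=\Big\lceil M\Big(\frac{24MW}{\eps\eta w_0b}\Big)^2\Big\rceil,\quad d=\frac bL . \]
Then $d\le\eps b/(4M)$ and $\zeta\le\eta w_0b/4$.

For each type, list its users by nondecreasing $\lambda_n$. Cut the list greedily into consecutive blocks $\cB_1,\ldots,\cB_k$ of mass at most $b$. Every block but the last has mass above $b-d\ge(1-\eps)b$. For each $i<k$, let $\Lambda_i$ be the largest idle parameter in $\cB_i$. Create a group $\cV_i$ of $L$ identical users of this type, with idle parameter $\Lambda_i$ and speed $\Lambda_i/d$. This speed is at most 1 because small users have $\lambda_n\le m_n\le d$. Each new user has mass $d$, so $m(\cV_i)=b$.

The system $I_4$ consists of the large users of $I_3$ and all the new groups. The small users have total mass at most $2/w_0$, so there are at most $4/(w_0b)$ groups. There are at most $2/(w_0d)$ large users. Hence $I_4$ has at most
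\[ N_0=6/(w_0d)=(\Theta/\eps)^{O(1)} \]
users, however large $N$ is.

\begin{lemma}\label{lem:plan}
Every priced system $I$, with any $M$, has a plan that guarantees $(1-17\eps)g(I)$. Computing it, and running it for one slot, takes time $f(\eps)$ times a fixed polynomial in the input length. One can take $f(\eps)=\exp(2^{O(\eps^{-3})})$, or alternatively $f(\eps)=\exp(\eps^{-O(A)})$.
\end{lemma}
\begin{IEEEproof}
By Lemma \ref{lem:many} assume $M<4/\eps^2$. Lemma \ref{lem:sub} is used in two directions. In both, large users shadow their copies and honor all their requests, while the other copies are driven by private coins. Each request causes at most one service, so the server limit holds. The errors $\zeta$ of all groups add up to at most $\eta$.

First, control $I_4$ by simulating an optimal regime of $I_3$. Let $\cV_i$ answer the requests to $\cB_{i+1}$, whose idle parameters are at least $\Lambda_i$. Ignore the first block of each type. By Lemma \ref{lem:round} these blocks earn at most $\Theta\cdot2Wb/\eta=\eta$. Thus
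\[ g(I_4)\ge(1-3\eps)(g(I_3)-\eta)-\eta\ge(1-13\eps)g(I). \]
This direction is used only in the analysis.

Next, control $I_3$ by simulating an optimal regime of $I_4$. Let $\cB_i$, whose idle parameters are at most $\Lambda_i$, answer the requests to $\cV_i$. This plan guarantees
\[ (1-3\eps)g(I_4)-\eta\ge(1-17\eps)g(I). \]
It transfers to $I$ because $I$ covers $I_3$.

The linear program for $I_4$ has at most $(P+2)^{N_0}$ variables. Its coefficients are built from products of at most $N_0$ single-user transition probabilities. It is therefore solved, and sampled from, in time $\exp((\Theta/\eps)^{O(1)})$ times a fixed polynomial in the input length. Sorting, rounding, shadowing and updating the $q_h$ fit within the same bound. The two bounds on $\Theta$ give the two forms of $f$.
\end{IEEEproof}

\section{Downloading under power constraints}

\subsection{A frame-based algorithm}

Put $T_0=\lceil\eps^{-1}\sum_n1/\lambda_n\rceil$ and $T_1=T_0/\eps$. Divide time into frames of $T_1$ slots. Let $\hat r[k]$ and $\hat p_j[k]$ be the total reward and costs of frame $k$. Fix a rational $V>0$, and define virtual queues by $Q_j[0]=0$ and
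\begin{equation}\label{eq:queue}
Q_j[k+1]=\max\{Q_j[k]+\hat p_j[k]-\beta_jT_1,\,0\}.
\end{equation}
For a price vector $\omega\ge0$, let $I_\omega$ be the priced system with rewards $r_n(a)-\sum_j\omega_jp_{jn}(a)$, keeping only the options for which this is positive.

\begin{Alg} On each frame $k$:
\begin{itemize}
\item Set $\omega=Q[k]/V$ and compute the plan of Lemma \ref{lem:plan} for $I_\omega$.
\item Serve nobody for $T_0$ slots. If all users are then active, run the plan until the frame ends. Otherwise serve nobody until the frame ends.
\item Apply \eqref{eq:queue}.
\end{itemize}
\end{Alg}

\subsection{Sample path bounds on power}

Let $\rho$ be the largest ratio $r_n(a)/p_{jn}(a)$ with $p_{jn}(a)>0$, or $0$ if there is none. The next argument follows \cite{wn}.

\begin{lemma}\label{lem:queue}
On every sample path, $Q_j[k]\le V\rho+T_1Mp^{max}$ for all $j,k$. Moreover, for all $j$ and $T$:
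\begin{equation}\label{eq:power}
\sum_{t<T}p_j(t)\le\beta_jT+V\rho+2T_1Mp^{max}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
If $Q_j[k]>V\rho$, then $I_\omega$ has no option with positive $j$th cost, so $Q_j$ does not grow. Otherwise it grows by at most $T_1Mp^{max}$. By \eqref{eq:queue}, the first $k$ frames cost at most $k\beta_jT_1+Q_j[k]$. An unfinished frame adds at most $T_1Mp^{max}$.
\end{IEEEproof}

\subsection{Performance theorem}

\begin{theorem}\label{thm:main}
For every instance of Section \ref{sec:model} and every initial state, Algorithm 1 satisfies \eqref{eq:power}, and with probability 1:
\begin{equation}\label{eq:main}
\liminf_{T\to\infty}\frac1T\sum_{t<T}r(t)\ge(1-19\eps)\mu^*-\frac{C_0}{V},
\end{equation}
where $C_0=\frac{T_1}{2}\sum_j\max\{Mp^{max},\beta_j\}^2$. Each slot takes time $f(\eps)$ times a fixed polynomial in the length of the input and of $V$, with $f$ as in Lemma \ref{lem:plan}. For an explicit $V$ of polynomial length, the right side of \eqref{eq:main} is at least $(1-20\eps)\mu^*$.
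\end{theorem}
\begin{IEEEproof}
Take any feasible policy. A limit point of its expected state-decision frequencies is a regime with at least its throughput and with costs at most $\beta$. Shadow this regime and refuse the options that are missing from $I_\omega$. This shows that
\[ g(I_\omega)\ge\mu^*-\omega\cdot\beta\quad\mbox{for all }\omega\ge0 . \]

Without service, the mean time until all users are active is at most $\sum_n1/\lambda_n$. So the plan is started with probability at least $1-\eps$, and it then runs for $(1-\eps)T_1$ slots. Write $\E_k$ for expectation given the history before frame $k$. Lemma \ref{lem:plan} gives
\begin{align*}
\E_k[\hat r[k]-\omega\cdot\hat p[k]]&\ge(1-19\eps)T_1g(I_\omega)\\
&\ge(1-19\eps)T_1\mu^*-T_1\,\omega\cdot\beta .
\end{align*}
The drift $\Delta[k]=\frac12\|Q[k+1]\|^2-\frac12\|Q[k]\|^2$ satisfies
\[ \Delta[k]\le T_1C_0+V\omega\cdot(\hat p[k]-T_1\beta). \]
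Combining the two inequalities:
\[ \E_k[V\hat r[k]-\Delta[k]]\ge T_1\big(V(1-19\eps)\mu^*-C_0\big). \]
By Lemma \ref{lem:queue}, the variables $V\hat r[k]-\Delta[k]$ are bounded, and so are the partial sums of $\Delta[k]$. The strong law for bounded martingale differences now gives \eqref{eq:main}.

Each $Q_j[k]$ is an integer combination of the costs and budgets, and it is bounded by Lemma \ref{lem:queue}. So $I_\omega$ has polynomial length, and the time bound follows from Lemma \ref{lem:plan}.

Finally, if $\mu^*=0$, the throughput is trivially at least $(1-20\eps)\mu^*$, and the last claim is to be read in that sense. Otherwise take an option with $r_n(a)>0$ and put $\theta=\min_j\beta_j/(\beta_j+p^{max})$. It is feasible to use only this option, with probability $\theta$ whenever user $n$ is active. Hence $\mu^*\ge\theta r_n(a)\lambda_n/2$, and $V=2C_0/(\eps\theta r_n(a)\lambda_n)$ suffices.
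\end{IEEEproof}

\section{Exact optimality for ordered users}

This section assumes one power constraint, with budget $\beta$, and the following:
\begin{itemize}
\item User $n$ has a single option, with positive parameters $\phi_n$, $r_n$, $p_n$.
\item $\lambda_n+\phi_n\le1$ for all $n$.
\item The users can be numbered so that for all $n<N$:
\end{itemize}
\begin{equation}\label{eq:order}
\frac{r_n}{r_{n+1}}\ge\max\Big\{1,\frac{p_n}{p_{n+1}},\frac{\lambda_{n+1}}{\lambda_n},1+\frac{\phi_n-\phi_{n+1}}{\lambda_n}\Big\}.
\end{equation}
For example, \eqref{eq:order} holds if $r_n$, $r_n/p_n$ and $\lambda_nr_n$ are nonincreasing and $\phi_n$ is nondecreasing. The special case of \cite{wn} is $r_n=p_n=1$, $\beta=M$ and $\phi_n=1-\lambda_n$, with users numbered by nonincreasing $\lambda_n$.

\subsection{Priority rules and Lyapunov indexing}

The \emph{priority rule} serves the $M$ active users with the lowest numbers, or all active users if there are fewer. Its \emph{$(k,\theta)$-truncation} never serves users above $k$. It serves user $k$ only with probability $\theta$ when the priority rule would serve that user.

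The Lyapunov indexing algorithm of \cite{wn} keeps a queue $Q(t+1)=\max\{Q(t)+p(t)-\beta,0\}$ with $Q(0)=0$. It serves up to $M$ active users with the largest indices $(Vr_n-Q(t)p_n)^+\sigma_n$. Here ties go to the lower number, and users with index zero are not served.

\begin{theorem}\label{thm:ordered}
Under the assumptions of this section:
\begin{enumerate}
\item Without the power constraint, the priority rule maximizes the expected total reward for every horizon and initial state.
\item With the power constraint, some $(k,\theta)$-truncation is feasible and attains $\mu^*$.
\item Lyapunov indexing meets the power constraint and has throughput at least $\mu^*-C_1/V$ with probability 1, where $C_1$ does not depend on $V$.
\end{enumerate}
\end{theorem}

The proof shows that one rule is optimal at every price of power, and then chooses the price.

\subsection{Optimality at every price}

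Fix $\omega\ge0$ and put $w_n=w_n(\omega)=(r_n-\omega p_n)^+$. Define
\[ G_n(z,s)=\lambda_n(w_n-z)-\phi_n(z-s). \]
We claim that $w_n$ is nonincreasing and that
\begin{equation}\label{eq:G}
G_i(z,s)\ge G_j(z,s)\quad\mbox{if }i<j,~0\le s\le z\le w_j .
\end{equation}
By \eqref{eq:order}, $w_n/r_n=(1-\omega p_n/r_n)^+$ is nonincreasing. Thus $w_n\ge(r_n/r_{n+1})w_{n+1}\ge w_{n+1}$. For $j=i+1$, the affine inequality \eqref{eq:G} need only be checked at the corners $(w_j,w_j)$, $(0,0)$ and $(w_j,0)$. These follow from the first, third and fourth terms in \eqref{eq:order}. The triangles are nested, so the general case follows by chaining.

\begin{lemma}\label{lem:priority}
For the rewards $w_n$, the priority rule is optimal for every horizon and initial state.
\end{lemma}
\begin{IEEEproof}
Let $v$ be the optimal value function for some horizon, extended multilinearly to $[0,1]^N$. So $v(y)$ is the mean value when users are independently active with probabilities $y_n$. Put $u_n=w_n-\phi_n\partial_nv$, which does not depend on $y_n$. We prove by induction on the horizon:
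\begin{enumerate}
\item[(i)] $0\le u_n(y)\le w_n$ for all $n$ and $y$.
\item[(ii)] $u_i(y)\ge u_j(y)$ whenever $i<j$ and $y_i=y_j=1$.
\end{enumerate}
Both hold for $v=0$. Assume they hold for $v$. Lowering $(y_i,y_j)$ from $(1,1)$ to $(1-\phi_i,1-\phi_j)$ adds the same amount $\phi_i\phi_j\partial_i\partial_jv$ to $u_i$ and to $u_j$. So the inequality in (ii) also holds at such points.

Let $v'$ and $u_n'$ correspond to a horizon one slot longer. On the first slot, adding an active user to the served set gains $u_n\ge0$. Replacing a served user $j$ by an unserved active user $i<j$ gains $u_i-u_j$, evaluated at a point with $y_i=y_j=1$. Hence the priority rule attains $v'$.

Fix a state $x$, and let $y$ be the mean next state under the priority rule. Call an active unserved user \emph{waiting}. If someone waits, let $k$ be the first waiting user, let $\bar y$ be $y$ with coordinate $k$ lowered to $1-\phi_k$, and put $s=u_k(y)=u_k(\bar y)$. Otherwise put $\bar y=y$ and $s=0$.

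Set $z_n=u_n(\bar y)$ for served users and $z_n=u_n(y)$ for waiting users. By the two forms of (ii), $z_n$ is nonincreasing along the active users. It is at least $s$ for served users and at most $s$ for waiting users. Put $s_n=\min\{s,z_n\}$.

Making a waiting user idle does not change the served set. Making a served user idle passes its server to $k$, if $k$ exists. Therefore
\[ \partial_nv'(x)=\begin{cases}(1-\lambda_n)\partial_nv(y),&n\mbox{ waiting},\\ w_n-s+(1-\lambda_n-\phi_n)\partial_nv(\bar y),&n\mbox{ served}.\end{cases} \]
In both cases:
\begin{align*}
u_n'(x)&=\lambda_nw_n+(1-\lambda_n-\phi_n)z_n+\phi_ns_n\\
&=z_n+G_n(z_n,s_n).
\end{align*}
The first line is a convex combination of numbers in $[0,w_n]$, which gives (i) at $x$. It is also nondecreasing in $z_n$ and $s_n$. So for active users $i<j$, \eqref{eq:G} gives
\[ u_i'(x)\ge z_j+G_i(z_j,s_j)\ge z_j+G_j(z_j,s_j)=u_j'(x). \]
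Multilinearity extends (i) and (ii) from states to all $y$.
\end{IEEEproof}

\subsection{Adding the power constraint}

\begin{IEEEproof}[Proof of Theorem \ref{thm:ordered}]
Part 1 is Lemma \ref{lem:priority} with $\omega=0$.

Since $\lambda_n>0$ and $\phi_n<1$, the all-active state can be reached from any state in one slot. So each truncation has a unique stationary law, which is continuous in $\theta$. Let $\bar x_n$ be the stationary probability that the priority rule serves user $n$, and put $g(\omega)=\sum_nw_n(\omega)\bar x_n$. Since $r_n-\omega p_n\le w_n$, Lemma \ref{lem:priority} implies
\begin{equation}\label{eq:dual}
g(\omega)\ge\mu^*-\omega\beta .
\end{equation}

If the priority rule is feasible, part 2 follows with $\omega=0$. Otherwise, the truncations $(k,1)$ and $(k+1,0)$ coincide, and $(1,0)$ uses no power. So some truncation $(k,\theta)$ uses average power exactly $\beta$. Take $\omega=r_k/p_k$. Users $n<k$ have net reward $w_n$ and service probability $\bar x_n$. User $k$ has net reward zero, and $w_n=0$ for $n\ge k$. Hence the throughput is $g(\omega)+\omega\beta\ge\mu^*$.

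For part 3, let $\omega=Q(t)/V$. The index of user $n$ is $Vw_n\sigma_n$, and $w_n\sigma_n$ is the zero of the decreasing function $G_n(\cdot,0)$. By \eqref{eq:G} the indices are nonincreasing in $n$. So the algorithm applies the priority rule to the initial segment of users with $w_n>0$. As in Lemma \ref{lem:queue}, $Q(t)\le V\rho+Mp^{max}$, and the power constraint follows.

Under the priority rule, users $1,\ldots,n$ form a finite Markov chain with one recurrent class. Its Poisson equation has a solution $h_n$, a function of these users only:
\[ 1\{n\mbox{ is served in }x\}+\E[h_n(\mbox{next state})]-h_n(x)=\bar x_n . \]
Put $h(\omega,x)=\sum_nw_n(\omega)h_n(x)$, and write $\E_t$ for expectation given the past at slot $t$. Only users with $w_n>0$ contribute to $h$, so under the algorithm
\[ r(t)-\omega p(t)+\E_t[h(\omega,F(t+1))]-h(\omega,F(t))=g(\omega). \]

The function $h$ is Lipschitz in $\omega$ with constant $C=\sum_np_n\max_x|h_n(x)|$. Both $|p(t)-\beta|$ and $|Q(t+1)-Q(t)|$ are at most $B=\max\{Mp^{max},\beta\}$. Define the bounded process
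\[ \Phi(t)=\tfrac12Q(t)^2-Vh(Q(t)/V,F(t)), \]
and let $C_1=B^2/2+CB$. Using \eqref{eq:dual}:
\begin{align*}
\E_t[Vr(t)-\Phi(t+1)+\Phi(t)]&\ge Vg(\omega)+Q(t)\beta-C_1\\
&\ge V\mu^*-C_1 .
\end{align*}
The strong law for bounded martingale differences finishes the proof.
\end{IEEEproof}

\section{Conclusions}

With memoryless files and known parameters, the multi-user downloading problem can be solved to any fixed relative accuracy in polynomial time per slot, with all power constraints met on every sample path. The reason is that, at any price of power, the system is nearly equivalent to one whose number of users depends only on the accuracy. For ordered single-option users with $\lambda_n+\phi_n\le1$ and one power constraint, a priority rule is exactly optimal and Lyapunov indexing approaches it. Reducing the dependence on $\eps$, and shortening the frames of Algorithm 1, are left open.

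\section*{Appendix A---Two examples}

In both examples $M=1$ and the power budget is too large to bind.

\emph{Lyapunov indexing without an ordering.} Take one user with $(\lambda,\phi,r)=(1,1/n,1)$ and $n$ users with $(\lambda,\phi,r)=(1/n,1,n/2)$. Their indices are $Vn/(n+1)$ and $Vn/(2(n+1))$. So the first user has priority and occupies a fraction $n/(n+1)$ of the slots, and the throughput is below $3/2$. The other $n$ users have total load below 1. Serving only them, as in the last step of Lemma \ref{lem:prune}, earns at least $n^2/(4(n+1))\ge n/8$.

\emph{The gap of Whittle's relaxation.} Take two users with $\lambda=\phi=1/2$ and $r=1$. The relaxation in Lemma \ref{lem:many} has value 1. The priority rule is optimal by Theorem \ref{thm:ordered}. Under it, the number of active users is $0,1,2$ with stationary probabilities $1/6,1/2,1/3$. Hence $\mu^*=5/6$.

\section*{Appendix B---Proof of Lemma \ref{lem:cap}}

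We construct a policy for $I_2$, starting with all users active, from a simulated optimal regime of $I_1$. Call an option of $I_1$ \emph{heavy} if $w>W$, and \emph{light} otherwise. Every option of user $n$ satisfies
\begin{equation}\label{eq:index}
w\le\gamma_n+(\gamma_n/\lambda_n)\phi .
\end{equation}
A heavy option has $w>2\gamma_n$. By \eqref{eq:index}, its capped version has completion probability $\phi'=\phi W/w\ge W\lambda_n/(2\gamma_n)$.

On each slot, toss one coin with success probability $\lambda_n$ for user $n$. A success activates whichever of the real user and its copy are idle. Independently, \emph{reserve} the slot for user $n$ with probability $\eta\gamma_n$, and leave it unreserved with probability $1-\eta$. Each real user is in one of three modes, starting in the first.
\begin{itemize}
\item \emph{Normal.} The real user is active whenever its copy is. Light requests on unreserved slots are honored, with the same outcome for both. If the copy completes by a heavy request, the real user is still active and starts a drain.
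\item \emph{Draining.} The real user is served with the capped version of that option on the slots reserved for it, until it completes. If its coin had no success during the drain, both it and its copy are now idle, and it returns to normal. Otherwise it starts recovering.
\item \emph{Recovering.} The real user stays idle until its coin succeeds. It is then active and returns to normal.
\end{itemize}
Requests that are not honored are resolved by private coins. At most $M$ users are served on an unreserved slot, and at most one on a reserved slot.

In normal mode, each light request is honored with probability $1-\eta$. This loses at most $\eta g(I_1)\le\eta$ per slot. A heavy request starts a drain with probability $\phi$, and a drain earns $W/\phi'=w/\phi$ on average. So heavy requests in normal mode are repaid in full. An unfinished drain has bounded expected remaining reward and does not affect time averages.

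Outside normal mode, the copy is idle until the first coin success of the drain. If there is such a success, call the slots after it, up to the return to normal, a \emph{bad period}. A drain ends on each slot with probability $\eta\gamma_n\phi'\ge5\lambda_n/\eta$, independently of the activation coins. So it causes a bad period with probability at most $\eta/5$. The mean length of a bad period is at most $\eta/(5\lambda_n)+1/\lambda_n\le2/\lambda_n$.

During a bad period, the number of completions of the copy is at most one plus the number of coin successes. By Wald's identity its mean is at most 3. Summing \eqref{eq:index} over the period shows that the copy earns at most $2\gamma_n/\lambda_n+3\gamma_n/\lambda_n$ there on average.

Each drain starts with a completion of the copy, so drains start at long-run rate at most $\lambda_n$. Bad periods of user $n$ therefore lose at most $\lambda_n(\eta/5)(5\gamma_n/\lambda_n)=\eta\gamma_n$ per slot. Since $\sum_n\gamma_n=1$, the total loss is at most $2\eta$. \hfill$\blacksquare$

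\end{document}
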